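# Swimming by switching: one stroke for both rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bagagiolo, Maggistro and Zoppello showed that a scallop becomes controllable when its dynamics switches between a viscous and an ideal law, either according to the modulus of the angular velocity or through a delayed thermostat. We give one short proof for both rules, both directions of motion and all initial states. It uses an explicit stroke whose displacement is the difference of two independently adjustable numbers. We assume that the switching threshold is positive, that the final time is large enough, and that the two laws are continuous and not identical. The laws must differ for controllability to hold, and for the scallop this excludes at most one value of the mass.

**Keywords:** Scallop theorem · Switching · Delayed relay · Controllability

## 1 Introduction

A swimmer with one hinge, whose velocity is linear in the angular velocity of that hinge, returns to its starting point after every stroke. This is Purcell's scallop theorem [6]. One way around it is a fluid that responds differently to fast and slow motions, as in the experiments of Qiu et al. [7].

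Bagagiolo, Maggistro and Zoppello [1] modelled such a response by letting the angular velocity select either a viscous or an ideal dynamics. Their main result [1, Theorem 5] is that, under either of two switching rules, the scallop can be steered between any two positions with prescribed initial and final angles. They deduce it from two results on periodic controls [1, Theorems 2 and 4], whose proofs distinguish three and four initial states respectively. In each case the displacement is written in terms of up to four switching angles and is shown to be a submersion. The angles must then be reconciled with the switching rule, if necessary by permuting them.

We know of no other proof. Maggistro and Zoppello [4] construct explicit controls for one initial state of the thermostat in their study of optimal strokes, and refer to [1] for controllability. The results of [2] concern systems that are already controllable without hysteresis, and the relay there is driven by the state.

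Our aim is to remove the case analysis. We let the angular velocity run through one period of a sine wave of fixed height, and stretch its two halves separately in time. Neither rule notices the stretching, and under both rules part of each half lies in the ideal regime. The two halves therefore push the scallop in opposite directions, by amounts that can be tuned independently. The intermediate value theorem completes the argument. We need no submersion, no ordering of switching angles and no explicit primitives. The only hypothesis on the two dynamics is that they are continuous and not identical.

The remaining ingredients are known. Measuring displacement by the difference of the two dynamics, and repeating a small stroke to travel far, are ideas of [1]. Insensitivity to stretching is the rate independence of hysteresis theory [8]. Sinusoidal inputs are classical in motion planning [5], and linear ramps at the endpoints are used in [4]. Inserting a loop between a fixed entrance and a fixed exit is a standard step; see [3, Proposition 2.7]. Our proofs do not invoke any result from these works.

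Section 2 recalls the model and determines when its two dynamics differ. Section 3 contains the whole proof. Section 4 evaluates the stroke on an example.

## 2 The scallop swimmer

We use the model of [1]. The scallop has two elliptical valves, each of mass $m$ and with semiaxes $a>b$. Its hinge is at position $x$ on the axis of symmetry, and each valve makes an angle $\theta\in I:=\,]0,\pi/2[$ with that axis.

### 2.1 Viscous fluid

With tangential and normal drag coefficients $\xi,\eta>0$, the equation of motion is $\dot x=V_1(\theta)\dot\theta$, where

$$
V_1(\theta)=\frac{a\sin\theta}{\sin^2\theta+\kappa_1\cos^2\theta},\qquad \kappa_1=\frac{\xi}{\eta}. \tag{1}
$$

### 2.2 Ideal fluid

In an ideal fluid of density $\rho$, with zero initial impulse, the equation is $\dot x=V_2(\theta)\dot\theta$, where

$$
V_2(\theta)=\frac{a\sin\theta}{\sin^2\theta+\kappa_2\cos^2\theta},\qquad \kappa_2=\frac{m+\rho\pi b^2}{m+\rho\pi a^2}. \tag{2}
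$$

These are equations (6) and (13) of [1], put in a common form.

Let $F_i$ be a primitive of $V_i$. As long as regime $i$ is in force, $x-F_i(\theta)$ is constant, which is the scallop theorem. In particular, no switching rule can give controllability if $V_1\equiv V_2$. From now on we use only the following hypothesis:

$$
V_1,V_2:I\to\mathbb R\ \text{ are continuous and not identically equal.} \tag{H}
$$

**Remark 1.** By (1) and (2), at every point of $I$ the difference $V_2-V_1$ has the sign of $\kappa_1-\kappa_2$, which is the sign of

$$
K=\rho\pi(\xi a^2-\eta b^2)-m(\eta-\xi).
$$

So for the scallop (H) means $K\ne0$, and it fails for at most one value of $m$. The proofs in [1] use $V_2>V_1$, that is, $K>0$. This inequality is deduced there from $b\ll a$, but the mass term in [1, (20)] has the wrong sign, and the size of $m$ also matters. Since (H) is necessary, our result covers every choice of parameters for which the controllability statement of [1] is true.

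## 3 Controllability

The control is the angular velocity $u$, and the system is

$$
\begin{cases}
\dot x=V_{w}(\theta)\,u,\qquad \dot\theta=u,\\
(x,\theta,u,w)(0)=(x_0,\theta_0,u_0,w_0).
\end{cases} \tag{3}
$$

Fix a threshold $c>0$, called $M$ or $\varepsilon$ in [1]. The regime $w(t)\in\{1,2\}$ obeys one of two rules.

- **Modulus rule:** $w=2$ when $|u|>c$, and $w=1$ when $|u|<c$.
- **Thermostat:** $w$ becomes $2$ when $u$ rises above $c$, becomes $1$ when $u$ falls below $-c$, and otherwise keeps its value.

The initial regime $w_0$ is any value that the rule allows for $u_0$. We call a control on $[0,T]$ *admissible* if it is continuous, keeps $\theta$ in $I$, and satisfies $|u|=c$ at only finitely many times. The value of the modulus rule at $|u|=c$ is then irrelevant.

Put $g=V_2-V_1$ and $y=x-F_1(\theta)$. Away from the switching times,

$$
\dot y=\begin{cases}0&\text{if } w=1,\\ g(\theta)\,\dot\theta&\text{if } w=2.\end{cases} \tag{4}
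$$

We call the increment of $y$ along a motion its *gain*. Gains do not depend on the starting position, and they add when motions are concatenated. If the angle returns to its initial value, the gain equals the displacement.

### 3.1 Partial controllability in $x$

The *sweep* from $\alpha\in I$ to $\beta\in I$ with peak speed $v>0$ is the motion

$$
\theta=\frac{\alpha+\beta}{2}-\frac{\beta-\alpha}{2}\cos s,\qquad s=\frac{2vt}{|\beta-\alpha|}\in[0,\pi].
$$

It is omitted if $\alpha=\beta$. The angle stays between $\alpha$ and $\beta$. The control $u=\pm v\sin s$ vanishes at both ends, so sweeps join continuously.

We call a sweep *slow* if $v=c/2$ and *fast* if $v=2c$. Under either rule, a slow sweep that starts with $w=1$ keeps $w=1$ and has gain zero.

By (H) we can fix $\theta_*$ and $\delta>0$ such that $g$ has a constant sign $\sigma=\pm1$ on $[\theta_*-2\delta,\theta_*]\subset I$. For $p,q\in\,]0,\delta]$, the *stroke* $S(p,q)$ consists of four sweeps:

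$$
\theta_*\ \xrightarrow{\ \text{slow}\ }\ \theta_*-2p\ \xrightarrow{\ \text{fast}\ }\ \theta_*\ \xrightarrow{\ \text{fast}\ }\ \theta_*-2q\ \xrightarrow{\ \text{slow}\ }\ \theta_* .
$$

Whatever its initial regime, a stroke ends in the *rest state* $(\theta,u,w)=(\theta_*,0,1)$. For the modulus rule this is clear. For the thermostat, $u$ falls below $-c$ in the third sweep and never again reaches $c$.

**Theorem 1.** *Assume (H), and take either rule with $c>0$. For every $d\in\mathbb R$, some stroke, repeated finitely many times from the rest state, has total gain $d$.*

*Proof.* Start $S(p,q)$ from the rest state. Both slow sweeps begin with $w=1$, so they gain nothing. Describe the two fast sweeps by a single phase $s\in[0,2\pi]$:

$$
u=2c\sin s,\qquad
\theta=\begin{cases}\theta_*-p(1+\cos s),& s\le\pi,\\ \theta_*-q(1+\cos s),& s\ge\pi.\end{cases}
$$

Up to endpoints, the set $E$ of phases at which $w=2$ is

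$$
\left]\tfrac{\pi}{6},\tfrac{5\pi}{6}\right[\,\cup\,\left]\tfrac{7\pi}{6},\tfrac{11\pi}{6}\right[\quad\text{(modulus rule)},\qquad
\left]\tfrac{\pi}{6},\tfrac{7\pi}{6}\right[\quad\text{(thermostat)}.
$$

All that matters is that $E$ is independent of $p,q$ and contains an interval on each side of $\pi$. By (4), the gain of the stroke is $P(p)-Q(q)$, where

$$
\begin{aligned}
P(p)&=p\int_{E\cap[0,\pi]}g\big(\theta_*-p(1+\cos s)\big)\,|\sin s|\,ds,\\
Q(q)&=q\int_{E\cap[\pi,2\pi]}g\big(\theta_*-q(1+\cos s)\big)\,|\sin s|\,ds.
\end{aligned} \tag{5}
$$

The functions $\sigma P$ and $\sigma Q$ are continuous and positive on $]0,\delta]$, and tend to $0$ at $0$. Hence both take every value in $]0,r[$, where $r=\min\{\sigma P(\delta),\sigma Q(\delta)\}>0$. It follows that $P(p)-Q(q)$ takes every value in $]-r,r[$.

Choose an integer $N>|d|/r$ and repeat $N$ times a stroke of gain $d/N$. ∎

### 3.2 Global controllability result

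It remains to connect the given data to the rest state. The gain of these connections need not be computed, because Theorem 1 can compensate for any amount.

**Theorem 2.** *Assume (H), and take either rule with $c>0$. Let any initial data for (3) be given, together with $x_f\in\mathbb R$, $\theta_f\in I$ and $u_f\in\mathbb R$. For every sufficiently large $T$ there is an admissible control with $u(0)=u_0$ and*

$$
x(T)=x_f,\qquad \theta(T)=\theta_f,\qquad u(T)=u_f .
$$

*In particular, every $x_f$ is reached at time $T$ with a continuous $T$-periodic control and a $T$-periodic angle, provided $T$ is large enough.*

*Proof.* Choose $\tau>0$ so small that $\theta_0+u_0\tau/2$ and $\theta_f-u_f\tau/2$ lie in $I$. We define two motions, measuring $t\in[0,\tau]$ from the start of each linear ramp.

- *Entrance.* From the initial data apply $u=u_0(1-t/\tau)$, sweep slowly to $\theta_*$, and perform $S(\delta,\delta)$. This ends in the rest state.
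- *Exit.* From the rest state sweep slowly to $\theta_f-u_f\tau/2$, and apply $u=u_f\,t/\tau$. This ends with $\theta=\theta_f$ and $u=u_f$.

The angle is monotone on each ramp, so it stays in $I$. Let $\gamma$ be the sum of the gains of the entrance and the exit. Between them, insert the strokes given by Theorem 1 for

$$
d=\big(x_f-F_1(\theta_f)\big)-\big(x_0-F_1(\theta_0)\big)-\gamma .
$$

The resulting control is admissible. It ends with $y=x_f-F_1(\theta_f)$ and $\theta=\theta_f$, hence with $x=x_f$. Any longer duration is obtained by pausing in the rest state.

For the last assertion, take $\theta_f=\theta_0$ and $u_f=u_0$, and extend $u$ periodically. ∎

The first assertion contains [1, Theorem 5]. The second contains [1, Theorems 2 and 4], for all the initial states considered there and with no smallness condition on $x_f-x_0$. One period may include several strokes, and we do not try to minimize the number of switchings.

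**Remark 2.** A stroke lasts $5\pi(p+q)/(2c)\le5\pi\delta/c$, and $N=\lfloor |d|/r\rfloor+1$ strokes suffice in Theorem 1. With the other data fixed, one final time therefore serves all $x_f$ in a bounded interval.

**Remark 3.** In the periodic case we can make the regime periodic too, so that every period gives the same displacement. This is automatic except for the thermostat with $w_0=2$ and $|u_0|\le c$. In that case, begin the exit with the first two sweeps of $S(\delta,\delta)$ and include their gain in $\gamma$. They set $w=2$, and afterwards $u$ never falls below $-c$, so $w(T)=2$.

**Remark 4.** The thermostat needs its delay, as shown in [1, Theorem 3]. This also follows from (4). Suppose that $g>0$ on $I$, and that $w=2$ for $u>0$ and $w=1$ for $u<0$. Then $\dot y=g(\theta)\max\{u,0\}\ge0$, so no periodic angle moves the scallop backward. For $u_0\neq0$ and small $\lambda>0$, one period of $\theta=\theta_0+\lambda\sin(u_0t/\lambda)$ gains $\int_{\theta_0-\lambda}^{\theta_0+\lambda}g$. This gives every small forward displacement.

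## 4 Numerical examples

This section is only an illustration. Put $G=F_2-F_1$ and $k_\pm=1\pm\sqrt3/2$. For the modulus rule, (5) gives

$$
P(p)=Q(p)=G(\theta_*-k_-p)-G(\theta_*-k_+p),
$$

so exchanging $p$ and $q$ reverses the displacement. For the thermostat it gives

$$
P(p)-Q(q)=G(\theta_*-k_-q)-G(\theta_*-k_+p).
$$

If $g>0$, the stroke then moves the scallop backward exactly when $q>(7+4\sqrt3)\,p$.

Take the parameter values used in [1]: $a=2$ cm, $b=0.1$ cm, $\xi/\eta=1/2$, $m=1$ and $\rho=1$. Then $\kappa_1=0.5$ and $\kappa_2\approx0.076$, so $g>0$, and

$$
F_i(\theta)=-\frac{a}{\sqrt{1-\kappa_i}}\,\operatorname{artanh}\!\big(\sqrt{1-\kappa_i}\,\cos\theta\big).
$$

With $\theta_*=1$, one stroke from the rest state gives the following approximate displacements, whatever the threshold $c>0$.

| $(p,q)$ | Modulus rule | Thermostat |
|---|---|---|
| $(0.4,\ 0.01)$ | $+1.00$ cm | $+1.03$ cm |
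| $(0.01,\ 0.4)$ | $-1.00$ cm | $-0.0135$ cm |

## 5 Conclusions

Under either rule, with a positive threshold and free final time, the switching scallop is controllable if and only if its two dynamics differ. The reason is the same for both rules. A fast opening and the fast closing that follows it each pass through the ideal regime, and their amplitudes can be chosen independently. The same stroke also erases the memory of the thermostat, so the initial states need no separate treatment.
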